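# Bootstrap Tuning of Minimal Balancing Weights: Minimax Properties and Efficiency Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximately balancing weights depend on a tolerance for covariate imbalance, which should be chosen without the outcomes. Wang and Zubizarreta (2020) proposed choosing it to minimize the imbalance in bootstrap resamples. We determine what this rule selects. Consider $n$ units, $K=o(n)$ weakly dependent covariates, and resamples of size $m$. For the weights of minimum variance, the selected tolerance is asymptotic to $\|\lambda\|_1/m$ whenever $\|\lambda\|_1$ diverges, where $\lambda$ is the dual solution of the exact balancing problem. As a consequence, the tuned weights are asymptotically the minimax weights for an $\ell_1$ ball of linear outcome models with radius $(m/n)^{1/2}$ noise standard deviations. We also locate the limits of the rule. When $m=n$, tuning preserves semiparametric efficiency if $K=o(n^{1/2})$. This threshold is sharp, even in models where exact balance is efficient for all $K=o(n)$. Tuning preserves consistency if the candidate tolerances are $o(n^{1/2}/K)$, and can destroy it if they are of larger order. Finally, we give a finite-sample oracle inequality that requires no overlap condition.

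## 1 Introduction

### 1.1 Choosing the degree of covariate balance

Many methods for observational studies and incomplete outcome data find the least dispersed weights that balance the covariates. Some require exact balance (Hainmueller, 2012; Chan et al., 2016). Others allow each covariate mean to miss its target by a tolerance $\delta$ (Zubizarreta, 2015). Wang and Zubizarreta (2020) call the general class *minimal weights*. See Ben-Michael et al. (2021) for a review.

To choose $\delta$, Algorithm 1 of Wang and Zubizarreta (2020) computes the weights for each candidate in a grid. It holds them fixed, resamples the units, and returns the candidate with the smallest mean absolute imbalance in the resamples. A version of this rule is the default in the `sbw` package (Chattopadhyay et al., 2020).

The support for the rule is empirical. The efficiency theorem of Wang and Zubizarreta assumes a rate for the tolerance, and does not show that the selected tolerance has that rate. Kaul and Kim (2025) point out that the rule has no proven guarantee, and they develop a different procedure that uses the outcomes. Yang et al. (2026) obtain guarantees for tuning ridge-augmented balancing by an estimate of prediction risk.

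A separate literature fixes a class of outcome models and minimizes the worst-case mean squared error over it (Donoho, 1994; Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021). An $\ell_1$ ball of linear models leads to the objective of Athey et al. (2018), who note that it is a Lagrangian form of the problem in Zubizarreta (2015). In that approach the investigator supplies the radius of the ball. The bootstrap rule mentions neither a class of models nor a radius, so it is natural to ask which estimation problem it solves.

### 1.2 What bootstrap balance selects and when it can be trusted

We show that the rule solves a minimax problem whose radius is set by the resample size. We first prove this up to an observable factor in finite samples. We then prove it with the exact constant in large samples. With resamples of size $n$, the objective that emerges is the default objective of Athey et al. (2018).

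Our formula for the selected tolerance also gives its effect on the estimator. Tuning moves the estimate by $O_p(K/m)$, and this order is attained when confounding is spread over many covariates. The ordinary bootstrap can therefore invalidate inference once $K$ is of order $n^{1/2}$. A bias at this threshold is familiar from two-step estimation (Cattaneo et al., 2019). Here it comes entirely from tuning, and larger resamples remove it.

We then turn to the three inputs of the rule: the resample size, the upper end of the grid, and the number of resamples. To our knowledge, these are the first theoretical results on the rule.

## 2 A minimax view of bootstrap balance

We estimate $E(Y)$ from $n$ independent and identically distributed units. Unit $i$ has covariates $X_i$ and a response indicator $Z_i$. Its outcome $Y_i$ is observed when $Z_i=1$ and is missing at random. The propensity score is $\pi(x)=\mathrm{pr}(Z=1\mid X=x)$. Let $B_i=B(X_i)\in\mathbb R^K$ collect the standardized functions to be balanced, and let $\bar B$ be their sample mean. Norms without a subscript are Euclidean.

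Weights $w$ are *admissible* if they are nonnegative, sum to one, and vanish on nonrespondents. Their imbalance is $b(w)=\sum_iw_iB_i-\bar B$. For a convex dispersion $f$, the minimal weights $w(\delta)$ solve

$$
\underset{w\ \text{admissible}}{\text{minimize}}\ \sum_{i=1}^nZ_if(nw_i)\qquad\text{subject to}\qquad\|b(w)\|_\infty\le\delta. \tag{1}
$$

The estimator is $\hat Y(\delta)=\sum_iw_i(\delta)Y_i$. The choice $f(t)=t^2/2$ minimizes the variance of the weights and gives the *stable weights* of Zubizarreta (2015).

Draw $I_1,\dots,I_m$ independently and uniformly from $\{1,\dots,n\}$. Write $E^*$ for expectation over these draws. With the convention $0/0=0$, the bootstrap criterion is

$$
C_S(\delta)=\frac1K\sum_{k=1}^KE^*|T_k(\delta)|,\qquad
T_k(\delta)=\frac{\sum_{j=1}^mw_{I_j}(\delta)(B_{I_jk}-\bar B_k)}{\sum_{j=1}^mw_{I_j}(\delta)}. \tag{2}
$$

The selected tolerance $\hat\delta$ minimizes $C_S$ over the feasible points of a finite grid $\mathcal D$. Wang and Zubizarreta recommend $\mathcal D\subset[0,K^{-1/2}]$. Their algorithm replaces each expectation in (2) by a random draw. We study the expectation, and treat finitely many draws in Section 4.3. Throughout, $m\ge n/10$, which includes the ordinary bootstrap and the smaller resamples used in their supplement.

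Put $\tau=m/n$ and

$$
\mathcal R(w)=\tau\|b(w)\|_\infty^2+\|w\|^2. \tag{3}
$$

Suppose $Y_i=\beta_0+\beta^\top B_i+\varepsilon_i$ with error variance $\sigma^2$. Then $\sigma^2\mathcal R(w)$ is the largest conditional mean squared error for $\beta_0+\beta^\top\bar B$ over the ball $\|\beta\|_1\le\sigma\tau^{1/2}$. We call the admissible minimizer $w^{\rm mm}$ of (3) the *minimax weights*.

The link between (2) and (3) has a simple explanation. A resampled imbalance is centered near $b_k$, and its spread grows with $\|w\|$. Each covariate therefore acts as a surrogate outcome. Our first result makes this precise for any data set.

**Theorem 1.** *Let $\hat w=w(\hat\delta)$, and define*

$$
L=1\vee\max_{i,k}|B_{ik}-\bar B_k|,\qquad
\alpha=\frac{\|b(\hat w)\|_1}{K\|b(\hat w)\|_\infty},\qquad
q=\frac{\sum_i\hat w_i^2\|B_i-\bar B\|^2}{K\sum_i\hat w_i^2},
$$

*with $\alpha=1$ if $b(\hat w)=0$. If $q>0$, then for an absolute constant $C_0$ and every feasible $\delta\in\mathcal D$,*

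$$
\mathcal R(\hat w)^{1/2}\le\frac{C_0L}{\min(\alpha,q/L)}\,\mathcal R\{w(\delta)\}^{1/2}.
$$

The proof is in Appendix A. The theorem holds for any dispersion and any $K$, and exact balance need not be feasible. The quantities $L$, $\alpha$ and $q$ can be computed without outcomes. The number $\alpha$ is at least the fraction of active constraints. For covariates coded as $\pm1$ with $|\bar B_k|\le1/2$, we have $L\le3/2$ and $q\ge1/4$. If a fixed fraction of the constraints is active, the rule is then within a constant factor of the best candidate, however poor the overlap.

## 3 Asymptotic properties

We now find the selected tolerance itself. We use the dual of (1), as in Wang and Zubizarreta (2020, Theorem 1); see also Zhao (2019). Let $A=(1,B^\top)^\top$ and $\theta=(\theta_0,\lambda)$. Let $f^*$ be the convex conjugate of $f$, and put $g=(f^*)'$. The dual problem is

$$
\underset{\theta}{\text{minimize}}\ \ \ell(\theta)+\delta\|\lambda\|_1,\qquad
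\ell(\theta)=\frac1n\sum_{i=1}^n\{Z_if^*(\theta^\top A_i)-\theta^\top A_i\}. \tag{4}
$$

A solution $\theta(\delta)$ gives $nw_i(\delta)=Z_ig\{\theta(\delta)^\top A_i\}$. For the stable weights, $g(t)=t_+$. Write $\theta^\dagger=(\theta_0^\dagger,\lambda^\dagger)$ for the solution at $\delta=0$, and $u=\mathrm{sign}(\lambda^\dagger)$.

The law of the data, $K$, $m$ and $\mathcal D$ may depend on $n$. The dispersion and the positive constants $c,C$ do not.

**Assumption 1.**

1. The function $f$ is closed and strongly convex, with domain in $[0,\infty)$. The link $g$ is continuously differentiable outside a finite set $\mathcal K$, on which we put $g'=0$.
2. $K=o(n)$ and $0\in\mathcal D$.
3. $E(B_k)=0$, $E(B_k^2)=1$ and $|B_k|\le C$. With $W=(B_k^2-1)_{k\le K}$, every unit vector $v$ satisfies $E\exp\{c(v^\top B)^2\}\le2$ and $E\exp\{c(v^\top W)^2\}\le2$.
4. There is $\theta^o=(\theta_0^o,\lambda^o)$ with $\|\theta^o\|\le C$ such that $\gamma^o=Zg(\theta^{o\top}A)$ satisfies $E\{(\gamma^o-1)A\}=0$. Also, $\lim_{t\downarrow0}\limsup_n\mathrm{pr}\{\mathrm{dist}(\theta^{o\top}A,\mathcal K)\le t\}=0$.
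5. Let $h=Zg'(\theta^{o\top}A)$. The eigenvalues of $H=E(hAA^\top)$ and of $E\{(\gamma^o-1)^2AA^\top\}$ are at least $c$. Also, $E\{(\gamma^oB_k)^2\}\ge c$ for every $k$.

Assumption 1.1 covers the variance, and the negative entropy with a fixed upper bound on $nw_i$. It implies that $g$ is nonnegative and Lipschitz. Assumption 1.3 holds for any fixed collection of bounded standardized covariates, and for any number of independent, uniformly bounded ones. Assumption 1.4 says that exact balance is solvable in the population, with little mass near a kink of the link. Assumption 1.5 excludes degenerate designs. Neither the propensity score model nor the outcome model has to be correct. Sample standard deviations may replace population ones, as explained at the end of Appendix B.

For a random variable $Y$, let $\beta_Y$ be the last $K$ coordinates of $H^{-1}E(hAY)$. These are the slopes in a weighted regression of $Y$ on $B$. Let $\zeta=\beta_{\gamma^o}$. We call the grid *fine* if, uniformly, every point of $[1/m,K^{-1/2}]$ is within a factor $1+o(1)$ of a grid point.

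**Theorem 2.** *Suppose Assumption 1 holds and $\mathcal D\subset[0,K^{-1/2}]$.*

1. *We have $\hat\delta=O_p(K^{1/2}/m)$, and the fraction of constraints active at $\hat\delta$ tends to one in probability.*
2. *If the grid is fine and $K\to\infty$, then $m\hat\delta=(\zeta^\top u)_++o_p(K^{1/2})$.*
3. *For the stable weights, if the grid is fine and $\|\lambda^\dagger\|_1\to\infty$ in probability, then*

$$
\frac{m\hat\delta}{\|\lambda^\dagger\|_1}\overset p\to1,\qquad
\frac{\|w(\hat\delta)-w^{\rm mm}\|}{\|w(0)-w^{\rm mm}\|}\overset p\to0,\qquad
\frac{\mathcal R\{w(\hat\delta)\}-\mathcal R(w^{\rm mm})}{\mathcal R\{w(0)\}-\mathcal R(w^{\rm mm})}\overset p\to0.
$$

*The divergence in part 3 holds whenever $\|\lambda^o\|_1+Kn^{-1/2}\to\infty$.*

The proof is in Appendix B and has two steps. We first exclude large tolerances, using the fact that sampling noise prevents the dual solution from being sparse. We then expand $C_S(\delta)-C_S(0)$. This difference can be much smaller than the error of a normal approximation to either term. Convexity lets us bound the error of the difference in proportion to $\delta$.

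Part 3 distinguishes the tuned weights from exact balance. The proof shows that the relative improvement of $w^{\rm mm}$ over $w(0)$ is of order $\|\lambda^\dagger\|_1^2/m=O_p(K/m)$. The improvement is thus of second order, and the bootstrap captures asymptotically all of it. When $m=n$, (3) puts equal weight on its two terms. This is the default of Athey et al. (2018), apart from their upper bound on individual weights.

The improvement is for outcome models in an $\ell_1$ ball. Outside that ball, the cost can be of first order.

**Theorem 3.** *Suppose Assumption 1 holds, $\mathcal D\subset[0,K^{-1/2}]$, and $E(ZY^2)\le C$.*

1. *We have*
$$
\hat Y(\hat\delta)-\hat Y(0)=-\hat\delta\{\beta_Y^\top u+o_p(K^{1/2})\}=O_p(K/m).
$$
*In particular, if $K=o(mn^{-1/2})$ and $\hat Y(0)$ is asymptotically normal and efficient, then so is $\hat Y(\hat\delta)$.*
2. *This condition is sharp. Take the stable weights, a fine grid, and any $K\to\infty$ with $K=o(n)$. There are laws satisfying the assumptions, with $1/4\le\pi\le1/2$ and with both $1/\pi(X)$ and $E(Y\mid X)$ linear in $A$, such that*
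$$
n^{1/2}\{\hat Y(0)-E(Y)\}\overset d\to N(0,V_{\rm opt}),\qquad
\hat Y(\hat\delta)-\hat Y(0)=-\{1+o_p(1)\}\frac Km.
$$
*Here $V_{\rm opt}$ is the limit of the semiparametric efficiency bounds.*

The proof is in Appendix B. In part 2 with $m=n$, the tuned estimator has limit $N(-a,V_{\rm opt})$ if $K/n^{1/2}\to a$. It is not root-$n$ consistent if $K/n^{1/2}\to\infty$. Part 1 supplies a remedy: resamples of size $m=nK$ preserve efficiency for all $K=o(n)$. This choice corresponds to the smallest $\ell_1$ ball that contains $\{\|\beta\|\le\sigma\}$.

## 4 Practical considerations

### 4.1 The resample size encodes a signal-to-noise ratio

In the simulations of Wang and Zubizarreta (2020), the selected tolerance is often close to the one with the smallest mean squared error. We can say exactly when this happens in a random coefficient model.

Let $Y_i=\beta_0+\beta^\top B_i+\varepsilon_i$, where $\beta$ and the errors are independent of each other and of the design. Suppose $E(\beta\beta^\top)=\rho\sigma^2I/K$ for a fixed $\rho>0$. The proportion of explained variance is then $R^2=\rho/(1+\rho)$. Given the design, the mean squared error for $\beta_0+\beta^\top\bar B$ is

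$$
\mathrm{MSE}(\delta)=\sigma^2\big[\rho\|b\{w(\delta)\}\|^2/K+\|w(\delta)\|^2\big].
$$

Let $\delta_\rho$ minimize it over $\mathcal D$.

**Corollary 1.** *Under the conditions of Theorem 2, part 3, with $\tau=m/n$ fixed,*

$$
\frac{\hat\delta}{\delta_\rho}\overset p\to\frac\rho\tau,\qquad
\mathrm{MSE}(\hat\delta)-\mathrm{MSE}(0)=\frac{\sigma^2\|\lambda^\dagger\|_1^2}{nm}\Big\{\frac\rho\tau-2+o_p(1)\Big\}.
$$

The proofs for this section are in Appendix C. The ordinary bootstrap finds the best tolerance precisely when $R^2=1/2$. It improves on exact balance when $R^2<2/3$ and is worse when $R^2>2/3$. For $m=n/10$, these two values become $1/11$ and $1/6$. An investigator who anticipates a value of $R^2$ in this model should take $m=nR^2/(1-R^2)$.

### 4.2 The upper end of the grid protects consistency

One might expect the criterion to reject large tolerances by itself. It need not do so when most covariates are irrelevant, because their contribution to (2) can outweigh that of the confounders.

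**Theorem 4.** *Let $m=n$ and $\bar\delta=\max\mathcal D\le1$.*

1. *Suppose Assumption 1 holds and $E(ZY^2)\le C$. If $K\bar\delta/n^{1/2}\to0$, then $\hat Y(\hat\delta)-\hat Y(0)=o_p(1)$.*
2. *Suppose $0\in\mathcal D$, $K\le n/\log n$ and $K\bar\delta/n^{1/2}\to\infty$. For the stable weights, there are laws satisfying Assumption 1, with $\pi$ bounded away from zero and one, under which $\hat Y(0)$ is efficient but*
$$
\mathrm{pr}\{\hat Y(\hat\delta)\le E(Y)-c\}\to1
$$
*for a constant $c>0$.*

The recommended bound $K^{-1/2}$ is $o(n^{1/2}/K)$ exactly when $K=o(n)$. Theorem 4 therefore justifies that recommendation. It also shows that a grid with a fixed upper end is unsafe when $K$ is much larger than $n^{1/2}$.

### 4.3 The number of resamples

Suppose each expectation in (2) is replaced by an average over $n_B$ resamples. We draw these independently for each covariate and reuse them across the grid.

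**Proposition 1.** *If $n_B\ge m|\mathcal D|/K$, then Theorems 2 and 3 remain valid. If $m=n$ and $K=o(n^{1/2})$, then under the assumptions of Theorem 3 the condition $n_B/|\mathcal D|\to\infty$ suffices for $\hat Y(\hat\delta)-\hat Y(0)=o_p(n^{-1/2})$.*

## 5 Summary and remarks

Bootstrap balance selects approximately minimax weights, with the size of the outcome class determined by the resample size. For the stable weights, the selected tolerance can be read from one exact balancing fit as $\|\lambda^\dagger\|_1/m$, provided this norm is large. The ordinary bootstrap preserves efficiency for $K=o(n^{1/2})$, and larger resamples extend this to $K=o(n)$.

Under Assumption 1, the variance saved by tuning is of second order. Large gains under limited overlap lie outside that regime, where Theorem 1 still applies but does not give exact constants. Our asymptotic results also do not cover the absolute deviation dispersion, the uncapped entropy, or growing series bases that violate Assumption 1.3.

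# Supplementary materials

## A Proof of the finite-sample inequality

Write $P_n$ and $P^*$ for averages over the sample and the resample. Let $\|\cdot\|_n$ and $\|\cdot\|_*$ be the $L_2$ norms under $P_n$ and $E^*$. For admissible $w$, put

$$
\gamma=nw,\qquad x_k=B_k-\bar B_k,\qquad Q_k=P^*(\gamma x_k),\qquad D=P^*\gamma.
$$

Then $E^*Q_k=b_k$, $E^*D=1$, $|T_k|\le L$ and $Q_k=T_kD$. Since $D\ge0$,

$$
|T_k|=|Q_k|+|T_k|(1-D). \tag{5}
$$

### Proof of Theorem 1

Let $v=m^{-1/2}\|\gamma\|_n$ and $v_k=m^{-1/2}\|\gamma x_k\|_n\le Lv$. Then $\mathcal R/\tau=\|b\|_\infty^2+v^2$ and $\|D-1\|_*\le v$. By (5), every candidate satisfies

$$
C_S\le\|b\|_\infty+2Lv\le3L(\mathcal R/\tau)^{1/2}.
$$

For a lower bound, note that $\|Q_k\|_*\ge\max(|b_k|,v_k)$. Since $P_ny^4\le n(P_ny^2)^2$ for any $y$,

$$
E^*(Q_k-b_k)^4\le16m^{-3}P_n(\gamma x_k)^4+3v_k^4\le163v_k^4.
$$

Thus $E^*Q_k^4$ is at most an absolute multiple of $\|Q_k\|_*^4$. By the Paley–Zygmund inequality, $|Q_k|\ge\|Q_k\|_*/2$ with probability at least an absolute constant $c_1>0$. By Markov's inequality, $D>2/c_1$ with probability at most $c_1/2$. Hence

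$$
E^*|T_k|\ge c_1^2\|Q_k\|_*/8\ge c_1^2(|b_k|+v_k)/16.
$$

At $\hat w$, we have $K^{-1}\sum_k|b_k|=\alpha\|b\|_\infty$ and $K^{-1}\sum_kv_k\ge K^{-1}\sum_kv_k^2/(Lv)=qv/L$. Therefore

$$
C_S(\hat\delta)\ge(c_1^2/16)\min(\alpha,q/L)\{\mathcal R(\hat w)/\tau\}^{1/2}.
$$

The result follows from $C_S(\hat\delta)\le C_S(\delta)$. ∎

## B Proofs of the asymptotic results

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ denote bounds that hold with probability tending to one, with constants independent of $n$, $k$ and $\delta$. Stochastic orders are uniform over the stated range of $\delta$. By passing to subsequences, we may assume that $K$ is bounded or tends to infinity. Write

$$
\gamma=nw(\delta),\quad\gamma^\dagger=nw(0),\quad b=b\{w(\delta)\},\quad\epsilon=\|b\|,\quad V(\delta)=P_n\gamma^2,
$$

$$
\kappa=Kn^{-1/2},\qquad\nu=1+n^{-1}\{K\log(en/K)\}^{3/2},\qquad\chi=\nu m^{-1/2}.
$$

Since $K=o(n)$, we have $\nu=1+o(\kappa)$ and $\chi^2\lesssim K/m\to0$.

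Let $\mathcal N$ be standard normal, with density $\phi$ and distribution function $\Phi$. We use two standard results about $S=j^{-1/2}\sum_{i\le j}y_i$, where the $y_i$ are independent, identically distributed and centered.

- *Berry–Esseen bounds.* Suppose $E y_1^2=s^2\asymp1$. The distribution functions of $S$ and $s\mathcal N$ differ uniformly by $O(j^{-1/2}E|y_1|^3)$. So do the expectations of any 1-Lipschitz function (Goldstein, 2010).
- *Bernstein's inequality.* If $y_1$ has bounded subexponential norm, then $\mathrm{pr}(|S|>t)\le2\exp\{-c\min(t^2,tj^{1/2})\}$ (Vershynin, 2018, Theorem 2.8.1).

### B.1 The path of minimal weights

**Lemma 1.** *Uniformly over unit vectors $v$, we have $\|v^\top A\|_n\lesssim1$ and $P_n|v^\top A|^3\lesssim\nu$. For every $\eta>0$ there is $\eta'>0$ such that, with probability tending to one, $\|\psi\,v^\top A\|_n\le\eta$ for all unit $v$ and all $\psi\in[-1,1]^n$ with $\|\psi\|_n\le\eta'$.*

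*Proof.* For fixed $v$ and a set $J$ of $j$ units, Assumption 1.3 gives $\mathrm{pr}\{\sum_{i\in J}(v^\top A_i)^2>t\}\le2^je^{-ct}$. Take a union bound over $j$, over the at most $(en/j)^j$ sets, and over a $1/2$-net of the sphere with at most $5^{K+1}$ points. This gives, simultaneously for all $J$ and $v$,

$$
\sum_{i\in J}(v^\top A_i)^2\lesssim K+|J|\log(en/|J|). \tag{6}
$$

The case $|J|=n$ is the first claim. By (6), the $K$ largest values of $|v^\top A_i|$ have sum of cubes $O[\{K\log(en/K)\}^{3/2}]$. For $j>K$, the $j$th largest is $O\{\log^{1/2}(en/j)\}$. Summing proves the second claim. For the last claim, apply (6) to $J=\{i:\psi_i^2>\eta'\}$, which has at most $\eta'n$ elements, and use the first claim on its complement. ∎

Let $\xi=\nabla\ell(\theta^o)=P_n\{(\gamma^o-1)A\}$. It is centered, and $\|\xi\|=O_p\{(K/n)^{1/2}\}$.

**Lemma 2.** *With probability tending to one, (4) has a solution for every $\delta\ge0$. Moreover,*

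$$
\theta^\dagger-\theta^o=-H^{-1}\xi+o_p\{(K/n)^{1/2}\},\qquad\|\gamma^\dagger-\gamma^o\|_n=O_p\{(K/n)^{1/2}\}. \tag{7}
$$

*For all $\delta$,*

$$
\|\gamma-\gamma^\dagger\|_n^2\lesssim-\lambda^{\dagger\top}b,\qquad\|\gamma-\gamma^\dagger\|_n\asymp\epsilon\lesssim1. \tag{8}
$$

*For any $t_n\to0$ and any $Y$ with $E(ZY^2)\lesssim1$, uniformly over $\delta$ with $\epsilon\le t_n$,*

$$
\|\theta(\delta)-\theta^\dagger\|\lesssim\epsilon,\qquad\|\gamma-\gamma^\dagger-hA^\top H^{-1}(0,b)\|_n=o_p(\epsilon), \tag{9}
$$

$$
P_n\{(\gamma-\gamma^\dagger)Y\}=\beta_Y^\top b+o_p(\epsilon). \tag{10}
$$

*Proof.* Put $\gamma_\theta=Zg(\theta^\top A)$. For $\theta,\theta'$ within distance $r$ of $\theta^o$, write

$$
\gamma_\theta-\gamma_{\theta'}=(h+\psi)A^\top(\theta-\theta').
$$

Here $h+\psi$ is $Z$ times the average of $g'$ between the two arguments, so $\psi$ is bounded. Outside an arbitrarily small fraction of units, $\theta^{o\top}A_i$ lies in a fixed compact set disjoint from $\mathcal K$. Outside a further fraction $O(r)$, both arguments are within $r^{1/2}$ of $\theta^{o\top}A_i$, by Lemma 1. Uniform continuity of $g'$ near that compact set makes $\|\psi\|_n$ arbitrarily small for small $r$.

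Bernstein's inequality and a net give $\|P_n(hAA^\top)-H\|_{\rm op}=o_p(1)$. By Lemma 1, for every $\eta>0$ there is thus an $r>0$ such that, throughout this ball and with probability tending to one,

$$
\|\gamma_\theta-\gamma_{\theta'}-hA^\top(\theta-\theta')\|_n+\|\nabla\ell(\theta)-\nabla\ell(\theta')-H(\theta-\theta')\|\le\eta\|\theta-\theta'\|. \tag{11}
$$

Take $\eta\le c/2$, where $H\succeq cI$. By (11) and convexity, $v^\top\nabla\ell(\theta^o+tv)\ge cr/4$ for all unit $v$ and all $t\ge r$. Thus $\ell$ is coercive, and every $\theta$ with $\|\nabla\ell(\theta)\|<cr/4$ lies in the ball. So (4) has solutions. They satisfy

$$
\nabla\ell\{\theta(\delta)\}=(0,b),\qquad|b_k|\le\delta,\qquad b_k=-\delta\,\mathrm{sign}\{\lambda_k(\delta)\}\ \text{ if }\lambda_k(\delta)\ne0, \tag{12}
$$

which are the optimality conditions for (1). Since $\eta$ is arbitrary, (11) and (12) give (7) and (9). Equation (10) follows from (9) and $E\|(P_n-E)(hAY)\|^2\lesssim K/n$.

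For (8), note that $\theta^{\dagger\top}A_i$ is a subgradient of $f$ at $\gamma_i^\dagger$ for each respondent. Strong convexity gives

$$
0\ge P_n[Z\{f(\gamma)-f(\gamma^\dagger)\}]\ge\lambda^{\dagger\top}b+c\|\gamma-\gamma^\dagger\|_n^2.
$$

Together with Lemma 1 and $b=P_n\{(\gamma-\gamma^\dagger)B\}$, this yields $\epsilon\lesssim\|\gamma-\gamma^\dagger\|_n\lesssim\epsilon^{1/2}$. Hence $\epsilon\lesssim1$. Now fix $\eta=c/2$ and its radius $r$. The last bounds prove (8) when $\epsilon\ge cr/4$, and (11) proves it when $\epsilon<cr/4$. ∎

### B.2 Almost all constraints are active

Let $\mathcal V_j$ be the set of vectors $Hy+z$ in which $y$ and $z$ each have at most $j$ nonzero coordinates.

**Lemma 3.** *Let $t_n\to0$.*

1. *Only $o_p(K)$ indices satisfy $|\lambda_k^\dagger|\le t_nn^{-1/2}$.*
2. *Uniformly over $\delta$ with $\epsilon\le t_n(K/n)^{1/2}$, all but $o_p(K)$ indices satisfy $u_k\ne0$ and $b_k=-\delta u_k$. In particular,*
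$$
\|b+\delta u\|=o_p(K^{1/2}\delta),\qquad\epsilon=\{1+o_p(1)\}K^{1/2}\delta. \tag{13}
$$
3. *If $K\to\infty$ and $j=o(K)$, then $\mathrm{pr}\{\mathrm{dist}(H\theta^o-\xi,\mathcal V_j)\le t_n(K/n)^{1/2}\}\to0$.*

*Proof.* Each coordinate of $H^{-1}(\gamma^o-1)A$ has variance bounded below and third absolute moment bounded above. By the Berry–Esseen bound, each coordinate of $\theta^o-H^{-1}\xi$ is within $2tn^{-1/2}$ of zero with probability $O(t+n^{-1/2})$. For fixed $t>0$, only $o_p(K)$ coordinates of the remainder in (7) exceed $tn^{-1/2}$ in absolute value. Markov's inequality and $t\downarrow0$ prove part 1.

In part 2, (9) shows that at most $O(t_nK)$ coordinates of $\lambda(\delta)-\lambda^\dagger$ exceed $(t_n/n)^{1/2}$ in absolute value. By part 1, all but $o_p(K)$ coordinates are nonzero and keep their sign. Now use (12).

For part 3, let $\xi'$ be an independent copy of $\xi$, and put $\Xi=n^{1/2}(\xi-\xi')$. The square of the probability in question is at most

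$$
\mathrm{pr}\{\mathrm{dist}(\Xi,\mathcal V_{2j})\le2t_nK^{1/2}\}.
$$

The set $\mathcal V_{2j}$ is a union of $e^{o(K)}$ subspaces of dimension $o(K)$. For fixed $0<\eta<1$ and unit $v$, Bernstein's inequality gives $\mathrm{pr}(|v^\top\Xi|>\eta K^{1/2})\le2e^{-c\eta^2K}$. Taking nets in these subspaces shows that all projections of $\Xi$ onto them have norm $o_p(K^{1/2})$, uniformly. On the displayed event, therefore, $\|\Xi\|=o_p(K^{1/2})$.

However, $\|\Xi\|^2\le\eta^2K/2$ forces at least half of the coordinates into $[-\eta,\eta]$. By the Berry–Esseen bound and Markov's inequality, this has probability $O(\eta+n^{-1/2})$. Let $\eta\downarrow0$. ∎

### B.3 Expansion of the criterion

Put

$$
a_k=m^{1/2}b_k,\qquad s_k=\|\gamma^\dagger x_k\|_n,\qquad\Delta_k=m^{1/2}\{E^*|T_k(\delta)|-E^*|T_k(0)|\}.
$$

Both $\|\bar B\|^2$ and $\sum_k[(P_n-E)\{(\gamma^oB_k)^2\}]^2$ are $O_p(K/n)$. With (7), this gives $s_k^2=E\{(\gamma^oB_k)^2\}+o_p(1)\asymp1$, uniformly in $k$.

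**Lemma 4.** *With probability tending to one, for all $k$ and $\delta$,*

$$
\Delta_k\ge c\min(a_k^2,|a_k|)-C(\epsilon+K/m). \tag{14}
$$

*For any $t_n\to0$, uniformly over $\delta$ with $\epsilon\le t_n$,*

$$
\Delta_k=\frac{\phi(0)}{s_k}\big[a_k^2+2P_n\{\gamma^\dagger(\gamma-\gamma^\dagger)x_k^2\}\big]+O\big\{a_k^4+\chi|a_k|+\epsilon(a_k^2+\epsilon+\chi^{1/2})+m^{-1}\big\}. \tag{15}
$$

*Proof.* We drop $k$ from $a,s,x,Q,T$ and use a dagger for quantities at $\delta=0$. By (8), we may assume $\epsilon>0$. Write

$$
S=m^{1/2}Q^\dagger,\qquad U=m^{1/2}(P^*-P_n)\{(\gamma-\gamma^\dagger)x\}.
$$

Then $m^{1/2}Q=S+a+U$. The variable $S$ is centered with variance $s^2$, and $\|U\|_*\lesssim\epsilon$.

We first remove the denominators. The variable $D^\dagger$ averages nonnegative terms with mean one and bounded second moment. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, shows that $D^\dagger<1/2$ has conditional probability at most $e^{-cm}$. Since $T$ and $T^\dagger$ are bounded, the identity $(T-T^\dagger)D^\dagger=Q-Q^\dagger-T(D-D^\dagger)$ gives

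$$
\|T-T^\dagger\|_*\lesssim|b_k|+\epsilon m^{-1/2}+e^{-cm}. \tag{16}
$$

By (5), $\|T^\dagger\|_*\lesssim m^{-1/2}$ and

$$
|T|-|T^\dagger|=|Q|-|Q^\dagger|+(|T|-|T^\dagger|)(1-D)+|T^\dagger|(D^\dagger-D).
$$

We also have $\|D-1\|_*\lesssim m^{-1/2}$ and $\|D-D^\dagger\|_*\lesssim\epsilon m^{-1/2}$. The Cauchy–Schwarz inequality yields

$$
\Delta_k=E^*(|S+a+U|-|S|)+O\{(|a|+\epsilon)m^{-1/2}+m^{-1}\}. \tag{17}
$$

Next we consider the shift $a$. Since $g$ is Lipschitz and $\|\theta^\dagger\|\lesssim1$, Lemma 1 gives $P_n(\gamma^\dagger)^3\lesssim\nu$. By the Berry–Esseen bound,

$$
E^*(|S+a|-|S|)=\int_0^aE^*\mathrm{sign}(S+t)\,dt=\int_0^a\{2\Phi(t/s)-1\}\,dt+O(\chi|a|). \tag{18}
$$

The last integral is at least $c\min(a^2,|a|)$, and it equals $\phi(0)a^2/s+O(a^4)$. Adding $U$ changes $E^*|S+a|$ by $O(\epsilon)$. Since $\chi\to0$, we have $C\chi|a|\le(c/2)\min(a^2,|a|)+O(\chi^2)$. This proves (14).

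For (15), we need the effect of $U$ to higher accuracy. The function

$$
F(t)=E^*|S+a+tU/\epsilon|
$$

is convex. Let $s(t)^2$ be the conditional variance of $S+tU/\epsilon$, and put $\tilde F(t)=E|a+s(t)\mathcal N|$, with the expectation over $\mathcal N$. The variance is a quadratic in $t$ with bounded coefficients, and is bounded below on a fixed interval $[-t_0,t_0]$.

By (9) and Lemma 1, $P_n|\gamma-\gamma^\dagger|^3\lesssim\nu\epsilon^3$. The Lipschitz form of the Berry–Esseen bound therefore gives $|F-\tilde F|\lesssim\chi$ on this interval. Since $\partial_sE|a+s\mathcal N|=2\phi(a/s)$, the second derivative of $\tilde F$ is bounded there, uniformly in $a$, and

$$
\epsilon\tilde F'(0)=\frac{2\phi(a/s)}sP_n\{\gamma^\dagger(\gamma-\gamma^\dagger)x^2\}.
$$

For $\epsilon\le t\le t_0$, convexity gives

$$
\frac{F(0)-F(-t)}t\le\frac{F(\epsilon)-F(0)}\epsilon\le\frac{F(t)-F(0)}t.
$$

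Both outer terms equal $\tilde F'(0)+O(t+\chi/t)$. Taking $t=\epsilon+\chi^{1/2}$, we obtain

$$
F(\epsilon)-F(0)=\epsilon\tilde F'(0)+O\{\epsilon(\epsilon+\chi^{1/2})\}.
$$

Combine this with (17), (18) and $\phi(a/s)=\phi(0)+O(a^2)$. ∎

**Lemma 5.** *Let $c_n=K^{-1}\sum_k\phi(0)/s_k$. For fixed $M$, uniformly over $0\le\delta\le MK^{1/2}/m$,*

$$
\frac{m^{1/2}}{c_n}\{C_S(\delta)-C_S(0)\}=\{1+o_p(1)\}m\delta^2+V(\delta)-V(0)+O(\eta_n\delta+m^{-1}), \tag{19}
$$

*where $\eta_n=O_p(1+\kappa^{1/2})+o_p(\kappa)$.*

*Proof.* In this range, $a_k^2\le m\delta^2\to0$ and $\epsilon\le K^{1/2}\delta=o\{(K/n)^{1/2}\}$. The remainder in (15) is thus

$$
o(m\delta^2)+O[\{\nu+(\kappa\nu)^{1/2}\}\delta+m^{-1}].
$$

This has the required form because $\nu=1+o(\kappa)$.

Averaging (15) and dividing by $c_n$ gives index $k$ the coefficient $\omega_k=\phi(0)/(Kc_ns_k)$. These coefficients sum to one and satisfy $\omega_k\asymp1/K$. By Lemma 3, $\sum_k\omega_ka_k^2=\{1+o_p(1)\}m\delta^2$. By (8),

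$$
2P_n\{\gamma^\dagger(\gamma-\gamma^\dagger)\}=V(\delta)-V(0)+O(K\delta^2).
$$

By the Cauchy–Schwarz inequality, it remains to show that

$$
K^{1/2}\Big\|\gamma^\dagger\Big(\sum_k\omega_kx_k^2-1\Big)\Big\|_n=O_p(1+\kappa^{1/2})+o_p(\kappa). \tag{20}
$$

Uniformly over units, $\sum_k\omega_kx_k^2-1$ differs from $\omega^\top W$ by $O(\|\bar B\|_1/K)=O_p(n^{-1/2})$. This difference contributes $o_p(1)$ to (20).

For $\psi=1$ or $\psi=\gamma^o$, the mean of $P_n(\psi^2WW^\top)$ has bounded operator norm by Assumption 1.3. Each of its $K^2$ entries has variance $O(1/n)$. Its operator norm is therefore $O_p(1+\kappa)$, and

$$
\|\psi\,\omega^\top W\|_n^2=O_p\{(1+\kappa)/K\}.
$$

The case $\psi=\gamma^o$ gives (20) with $\gamma^o$ in place of $\gamma^\dagger$.

To control the replacement, note that $\omega^\top W$ is bounded and $|\gamma^\dagger-\gamma^o|\lesssim|A^\top(\theta^\dagger-\theta^o)|$. If $K\to\infty$, the case $\psi=1$ gives $\|\omega^\top W\|_n=o_p(1)$. Lemma 1 and (7) then give $K^{1/2}\|(\gamma^\dagger-\gamma^o)\omega^\top W\|_n=o_p(\kappa)$. If $K$ is bounded, this quantity is $o_p(1)$ by (7). ∎

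### Proof of Theorem 2

*Part 1.* Evaluate all quantities at $\hat\delta$. Since $C_S(\hat\delta)\le C_S(0)$, (14) gives

$$
\frac1K\sum_k\min(a_k^2,|a_k|)\lesssim\epsilon+\frac Km. \tag{21}
$$

The left side is at least $m\epsilon^2/\{K\max(1,m^{1/2}\|b\|_\infty)\}$. Solving the resulting quadratic inequality gives

$$
\epsilon\lesssim\max\big(K/m,\ Km^{-1/2}\|b\|_\infty\big). \tag{22}
$$

We have not yet used the upper end of the grid.

We claim that $\epsilon\lesssim K/m$. For bounded $K$, this follows from (22) and $\|b\|_\infty\le\epsilon$. Suppose $K\to\infty$. Since $\|b\|_\infty\le K^{-1/2}$, (22) gives $\epsilon\lesssim(K/m)^{1/2}$. Let $J=\{k:|b_k|\ge m^{-1/2}\}$. By (21),

$$
|J|+m\|b_{J^c}\|^2=o_p(K).
$$

By (7), (9), (11) and (12),

$$
H\theta^o-\xi=H\theta(\hat\delta)-(0,b)+o_p\{(K/n)^{1/2}\}.
$$

On the event $\hat\delta\ge m^{-1/2}$, (12) shows that $\lambda(\hat\delta)$ is supported in $J$. Hence $H\theta^o-\xi$ is within $o_p\{(K/n)^{1/2}\}$ of $\mathcal V_{|J|+1}$ on this event. By Lemma 3, part 3, its probability tends to zero. On its complement, (22) gives the claim.

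Since $K/m=o\{(K/n)^{1/2}\}$, Lemma 3, part 2, now applies. It gives $\hat\delta\lesssim K^{1/2}/m$ and the statement about active constraints.

*Part 2.* By part 1, we may work in the range of Lemma 5. Equations (7), (8), (10) and (13), with $\|\zeta\|\lesssim1$, give

$$
V(\delta)-V(0)=2P_n\{\gamma^o(\gamma-\gamma^\dagger)\}+o_p(\epsilon)=-2\delta\zeta^\top u+o_p(K^{1/2}\delta).
$$

Also, $\eta_n=o_p(K^{1/2})$. Put $t=m\delta/K^{1/2}$ and $z=\zeta^\top u/K^{1/2}$, which is bounded. The right side of (19) becomes $(K/m)\{t^2-2tz+o_p(1)\}$. The rescaled grid contains a point within $o(1)$ of $z_+$. The selected value of $t$ is therefore $z_++o_p(1)$.

*Part 3.* Put $\Lambda=\|\lambda^\dagger\|_1\lesssim K^{1/2}$. Lemma 3, part 1, gives $\kappa=O_p(\Lambda)$. By (7), $\|\lambda^o\|_1=\Lambda+O_p(\kappa)$. Thus $\|\lambda^o\|_1+\kappa=O_p(\Lambda)$, which proves the last sentence of the theorem. When $\Lambda\to\infty$, we also obtain $\eta_n=o_p(\Lambda)$.

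For the stable weights, the minimum in (4) equals $-V(\delta)/2$. Evaluate the dual objective for $\delta$ at $\theta^\dagger$, and the dual objective for zero at $\theta(\delta)$. This gives

$$
-2\delta\Lambda\le V(\delta)-V(0)\le-2\delta\|\lambda(\delta)\|_1. \tag{23}
$$

In the range of Lemma 5, (9) gives $\|\lambda(\delta)-\lambda^\dagger\|_1\lesssim K\delta$. Hence

$$
V(\delta)-V(0)=-2\Lambda\delta+O(K\delta^2). \tag{24}
$$

With $t=m\delta/\Lambda$, the right side of (19) is

$$
\frac{\Lambda^2}m\big\{t^2-2t+o_p(1)(1+t^2)\big\}.
$$

The rescaled grid contains a point with $t=1+o(1)$. It follows that $m\hat\delta/\Lambda\to1$ in probability.

The minimax weights equal $w(\delta^{\rm mm})$, where $\delta^{\rm mm}$ minimizes $m\delta^2+V(\delta)$ over $\delta\ge0$. By (23), $\delta^{\rm mm}\le2\Lambda/m$. By (24), $m\delta^{\rm mm}/\Lambda\to1$ in probability. At both tolerances, Lemma 3 gives $\|b\|_\infty=\delta$, so

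$$
n[\mathcal R\{w(\delta)\}-\mathcal R\{w(0)\}]=-\{1+o_p(1)\}\Lambda^2/m.
$$

This proves the statement about risks. Finally, (9) and (13) give $\|\gamma(\hat\delta)-\gamma(\delta^{\rm mm})\|_n=o_p(K^{1/2}\Lambda/m)$. By (8) and (13), $\|\gamma^\dagger-\gamma(\delta^{\rm mm})\|_n\asymp K^{1/2}\Lambda/m$. This proves the statement about weights. ∎

### Proof of Theorem 3

Part 1 follows from Theorem 2, (10), (13) and $\|\beta_Y\|\lesssim1$.

For part 2, we construct a family that also serves for Theorem 4. Fix $M\ge1$, and let $K_0\le K$ tend to infinity. Let $X=B$ be a vector of independent uniform signs, conditioned on $|G|\le1$, where

$$
G=K_0^{-1/2}\sum_{k\le K_0}B_k=\beta^\top B.
$$

With an independent standard normal error $\varepsilon$, set

$$
1/\pi(X)=2+M(1+G),\qquad Y=G+\varepsilon. \tag{25}
$$

We check Assumption 1 for the stable weights. The conditioning event has probability bounded below, so $B$ is subgaussian. Symmetry gives $E(B)=0$, and $W=0$. The variable $G$ converges to a standard normal conditioned on $[-1,1]$. By exchangeability, the eigenvalues of $E(BB^\top)$ are among $E(G^2)$, $\{K_0-E(G^2)\}/(K_0-1)$ and $1$. They are therefore bounded below.

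Take $\theta^o=(2+M,M\beta)$. Then $\gamma^o=Z/\pi$ and $\theta^{o\top}A\ge2$, which gives Assumption 1.4. Since $h=Z$, $(\gamma^o-1)^2\ge1$ and $1/(2+2M)\le\pi\le1/2$, Assumption 1.5 holds.

By exact balance, (7) and the independence of the errors,

$$
\hat Y(0)=P_nG+P_n(\gamma^\dagger\varepsilon)=P_n(G+Z\varepsilon/\pi)+o_p(n^{-1/2}).
$$

The summand is the efficient influence function and has bounded third absolute moment. Thus $\hat Y(0)$ is asymptotically normal and efficient.

Now take $K_0=K$ and $M=1$. Then $\beta_Y=\lambda^o=\beta$ and $\|\beta\|_1=K^{1/2}$. By (7), both $\Lambda$ and $\beta^\top u$ equal $K^{1/2}+O_p(\kappa)=\{1+o_p(1)\}K^{1/2}$. Substituting Theorem 2, part 3, into part 1 completes the proof. ∎

*Remark on standardization.* Suppose the imbalances in (1), (2) and (3) are divided by sample standard deviations $\hat\sigma_k$. Active constraints then have $|b_k|=\delta\hat\sigma_k$, the dual penalty is $\delta\sum_k\hat\sigma_k|\lambda_k|$, and $\Delta_k$ is divided by $\hat\sigma_k$. We have $\max_k|\hat\sigma_k-1|=o_p(1)$, and Lemma 5 uses only $\sum_k\omega_k=1$ and $\omega_k\asymp1/K$. The proofs of Theorems 2 and 3 therefore change only by factors $1+o_p(1)$.

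## C Proofs for the practical considerations

### Proof of Corollary 1

At $\delta_\rho$, comparison with $\delta=0$ and (8) give $n\rho\epsilon^2/K\le V(0)-V(\delta_\rho)\lesssim\epsilon$. Thus $\epsilon\lesssim K/n$, and (13) gives $\delta_\rho\lesssim K^{1/2}/n$. In this range, (13) and (24) give

$$
n\{\mathrm{MSE}(\delta)-\mathrm{MSE}(0)\}/\sigma^2=\{1+o_p(1)\}n\rho\delta^2-2\Lambda\delta.
$$

Hence $\delta_\rho=\{1+o_p(1)\}\Lambda/(n\rho)$. Both claims follow on substituting $\hat\delta=\{1+o_p(1)\}\Lambda/m$. ∎

### Proof of Theorem 4

In part 1, (22) gives $\epsilon=o_p(1)$ at $\hat\delta$. By (8), $|\hat Y(\hat\delta)-\hat Y(0)|\lesssim\epsilon\|ZY\|_n=o_p(1)$.

For part 2, use (25) with $K_0=\lceil K/(\bar\delta n^{1/2})\rceil$. Then $K_0\bar\delta^2\to\infty$ and $K_0=o(K^2/n)$. Let $p=\lim_nE(\pi)$. The limiting density of $G$ is positive at $-1$, so Fatou's lemma gives $(3+M)p\to\infty$ as $M\to\infty$. Fix $M$ large enough that

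$$
2/p-1<2+M. \tag{26}
$$

We show that the criterion prefers no adjustment to exact balance.

At exact balance, $s_k^2\to E(1/\pi)=2+M$ uniformly in $k$. By (5) and the Berry–Esseen bound,

$$
n^{1/2}C_S(0)\overset p\to2\phi(0)(2+M)^{1/2}.
$$

Consider the uniform weights $\gamma=Z/P_nZ$. For $k\le K_0$, exchangeability gives $E(\pi B_k)=K_0^{-1/2}E(\pi G)$. For $k>K_0$, this mean is zero. Hoeffding's inequality therefore gives

$$
\|b\|_\infty\lesssim K_0^{-1/2}+(\log K/n)^{1/2}=o(\bar\delta).
$$

So $w(\bar\delta)$ is uniform with probability tending to one. For these weights, (5) and the Berry–Esseen bound give

$$
n^{1/2}E^*|T_k|=E_{\mathcal N}|a_k+p^{-1/2}\mathcal N|+o_p(1),
$$

uniformly in $k$. The first $K_0$ indices contribute

$$
O\{(nK_0)^{1/2}/K+K_0(\log K)^{1/2}/K\}=o(1)
$$

to the average. For $k>K_0$, the variables $a_k=n^{-1/2}\sum_i(\gamma_i-1)B_{ik}$ are independent and identically distributed given $Z_1,\dots,Z_n$. They have bounded conditional variance and converge conditionally to $N(0,1/p-1)$. By Chebyshev's inequality,

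$$
n^{1/2}C_S(\bar\delta)\overset p\to2\phi(0)(2/p-1)^{1/2}.
$$

It follows from (26) that $n^{1/2}\{C_S(\hat\delta)-C_S(0)\}\le-c$ with probability tending to one. By (14), $\epsilon\gtrsim1$ at $\hat\delta$. By (8), $-\lambda^{\dagger\top}b\gtrsim1$. Since $\|\lambda^\dagger-M\beta\|=o_p(1)$ and $\epsilon\lesssim1$, we obtain $-\beta^\top b\gtrsim1$. Finally, $E(Y)=0$ and

$$
\hat Y(\hat\delta)=P_nG+\beta^\top b+P_n(\gamma\varepsilon)=\beta^\top b+O_p(n^{-1/2}).\qquad∎
$$

### Proof of Proposition 1

By (16), the Monte Carlo error in $C_S(\delta)-C_S(0)$ has conditional mean zero and conditional variance at most

$$
\frac1{n_BK^2}\sum_k\|T_k(\delta)-T_k(0)\|_*^2\lesssim\frac{(\epsilon+m^{-1})^2}{n_BK^2}.
$$

Put $\mu=(m|\mathcal D|/n_B)^{1/2}/K$. By Chebyshev's inequality and a union bound, $m^{1/2}$ times this error is $O_p\{\mu(\epsilon+m^{-1})\}$, uniformly over $\mathcal D$.

If $n_B\ge m|\mathcal D|/K$, then $\mu\le K^{-1/2}$. The added term is then both $O_p(\epsilon+m^{-1})$ and $O_p(\delta+m^{-1})$. It is absorbed by (21) and (19), with $O_p$ in place of $O$. The proofs of Theorems 2 and 3 use the criterion only through these two relations, so they remain valid.

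For the second claim, put $z=n^{1/2}\epsilon$ at the selected tolerance. We have $\sum_k\min(a_k^2,|a_k|)\ge\min(z^2,z)$ and $K(1+\mu)=o(n^{1/2})$. With the Monte Carlo term included, (21) gives

$$
\min(z^2,z)=O_p\{K(1+\mu)(\epsilon+K/n)\}=o_p(1)(z+1).
$$

Thus $z=o_p(1)$. By (8), $|\hat Y(\hat\delta)-\hat Y(0)|\lesssim\epsilon\|ZY\|_n=o_p(n^{-1/2})$. ∎
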